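\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cost}{\mathcal M}

\begin{document}

\title{The number of multiplications needed to approximate a well-conditioned function to a fixed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A program with $k$ nonscalar multiplications and free linear combinations computes a polynomial of degree at most $2^k$, but very few such polynomials can be computed in this way. We show that, for well-conditioned functions and a fixed accuracy, this restriction costs only a bounded number of multiplications. Let $f$ be a positive function on $[1,\kappa]$ with condition number at most $L\geqslant1$, and let $4^k\geqslant\kappa$. If $k$ is large enough in terms of $L$ and $\eta>0$, then $k+\log_2L+O(1)$ multiplications, in exact arithmetic, come within $\eta$ of the least relative error of any polynomial of degree $2^k$. The $O(1)$ term is an absolute constant. For example, the inverse square root with a small relative error $\varepsilon$ takes $\frac12\log_2\kappa+\log_2\log_2(1/\varepsilon)+O(1)$ multiplications once $\kappa$ is large in terms of $\varepsilon$. The proof modifies the Chebyshev doubling formula so that one multiplication does different jobs on different parts of the interval.
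\end{abstract}

\noindent{\bf Keywords}: nonscalar complexity; relative error; inverse square root; Newton-Raphson method; Chebyshev polynomials; matrix functions

\section{Introduction}

Functions often have to be evaluated by additions and multiplications alone. This happens on processors without a divider, for matrices on hardware built for matrix products, and for encrypted data. A well known example is the fast inverse square root code. It obtains a seed for $1/\sqrt\lambda$ from the bits of $\lambda$ and a ``magic constant'', and refines it by steps
\begin{equation}\label{NR}
 y\ \leftarrow\ y\,(a-b\lambda y^2).
\end{equation}
Walczyk, Moroz and Cie\'sli\'nski \cite{WMC} showed that abandoning the Newton-Raphson values $a=3/2$, $b=1/2$ lowers the error at little or no cost. Day \cite{Day} found optimal constants for codes of this shape and general rational powers. Behind this work stands a wider question. What accuracy can a given number of multiplications buy, when all the constants and the shape of the code are at our disposal? We study it for programs without access to the bits of the argument, as is the case for matrices.

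A \emph{program} starts from $1$ and $\lambda$. Linear combinations with real constants are free, and each product of two of them counts as one \emph{multiplication} \cite{PS}. Arithmetic is exact. Let $\mathcal F_L(\kappa)$ be the class of positive functions on $[1,\kappa]$ with
\[
 |\ln f(\lambda)-\ln f(\lambda')|\leqslant L\,|\ln\lambda-\ln\lambda'| .
\]
In other words, the condition number $|\lambda f'/f|$ is at most $L$. The relative error of a polynomial $y$ is $\max_{[1,\kappa]}|y/f-1|$. We write $E_D(f)$ for its minimum over all polynomials of degree at most $D$, and $\cost(f,\varepsilon)$ for the least number of multiplications giving an error at most $\varepsilon$.

A multiplication at most doubles the degree, so $k$ multiplications cannot give an error below $E_{2^k}(f)$. One would expect this bound to be weak. A program of this length has only $O(k^2)$ parameters, and a general polynomial of degree $D$ needs about $\sqrt D$ multiplications \cite{PS,JL}.

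The known fast methods use identities special to the function, and they miss the degree bound by a constant factor. For $1/\lambda$ and $1/\sqrt\lambda$ at fixed accuracy the bound is $\frac12\log_2\kappa+O(1)$. The scaled Newton iteration of Pan and Schreiber \cite{PanS} uses about $\log_2\kappa$ multiplications for $1/\lambda$. The scaled step \eqref{NR} of Chen and Chow \cite{CC} spends three multiplications on a factor $27/4$ in $\kappa$, about $1.09\log_2\kappa$ in all. Amsel, Persson, Musco and Gower \cite{APMG} found the best compositions of odd polynomials of prescribed degrees. Cheaper building blocks are given in \cite{Sao,DS}. For the sign function, the question about unrestricted programs is raised in \cite[Section 6.3]{Simons}.

In this paper we show that the degree bound is attained up to an additive constant, and that no special identity is needed.

\begin{theorem}\label{main}
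There is an absolute constant $C_0$ with the following property. For every $L\geqslant1$ and $\eta>0$ there is $k_0$ such that, for all integers $k\geqslant k_0$, all $\kappa\in(1,4^k]$ and all $f\in\mathcal F_L(\kappa)$, some program with at most
\[
 k+\log_2L+C_0
\]
multiplications approximates $f$ with relative error at most $E_{2^k}(f)+\eta$.
\end{theorem}

The comparison is made for each function separately, and the overhead does not depend on the accuracy. Thus, in the range of the theorem, counting multiplications reduces to classical polynomial approximation.

\begin{corollary}\label{cor}
Let $0<\varepsilon\leqslant10^{-3}$.

{\rm(a)} If $\kappa\geqslant\kappa_0(\varepsilon)$, then every positive function of the form $f(\lambda)=\int_{[0,\infty)}d\mu(\tau)/(\lambda+\tau)$, with $\mu$ a positive measure, satisfies
\[
 \cost(f,\varepsilon)\leqslant\tfrac12\log_2\kappa+\log_2\log_2(1/\varepsilon)+O(1).
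\]
For $f=1/\sqrt\lambda$ the reverse inequality holds too. Both $O(1)$ terms are absolute.

{\rm(b)} If $L\geqslant1$ and $\kappa\geqslant\kappa_0(L,\varepsilon)$, then
\[
 \max_{f\in\mathcal F_L(\kappa)}\cost(f,\varepsilon)=\tfrac12\log_2\kappa+\log_2(1/\varepsilon)+O_L(1).
\]
\end{corollary}

Nearly every multiplication has to double the degree, because the left end of the interval demands it. There seems to be no room left for describing $f$. Our main idea is that a doubling step does useful work only near the left end. If $\sigma$ is a polynomial which is negligible elsewhere, then the square $\sigma^2$ can be replaced by a product $(\sigma+U)(\sigma+V)$ with small $U$ and $V$. Near the end this product still doubles, and elsewhere it delivers $UV$. Hiding a small quantity in a product is reminiscent of approximate bilinear algorithms \cite{BCRL}. The end itself is treated by polynomials with a varying weight, a classical device \cite{Totik}, and we prove what we need about them.

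\section{The cost model. An analytical approach}

From now on $\log=\log_2$. The letter $C$ denotes absolute constants, not always the same, and subscripts show any dependence on parameters. A polynomial is \emph{available} if it is a linear combination of $1$, the variable, and the products computed so far. After $j$ multiplications, every available polynomial has degree at most $2^j$.

We substitute $\lambda=1+(\kappa-1)x$ and put $\delta=1/(\kappa-1)$. Then $f$ becomes a positive Lipschitz function on $[0,1]$ with
\begin{equation}\label{cond}
 |f'(x)|\leqslant L f(x)/(x+\delta)\qquad\text{almost everywhere}.
\end{equation}
Let $A$ be the power of two with $L+1\leqslant A<2L+2$. For a large integer $n$, chosen in section~\ref{final}, we put
\begin{equation}
 X=4^{-n},\qquad u=\frac{X}{x+X},\qquad \xi=\log_4\frac1x,\qquad \rho=n-\xi=\log_4\frac xX .
\end{equation}
We call $\xi$ the \emph{depth} of $x$. Inequalities refer to $x\in[0,1]$, and $\|\cdot\|$ is the maximum norm on this interval.

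We use the classical inequalities of Chebyshev, Bernstein, Markov and Jackson, see \cite{DL}. The Markov inequalities state that $\|g'\|\leqslant2\nu^2\|g\|$ and $\|g''\|\leqslant\frac43\nu^4\|g\|$ if $\deg g\leqslant\nu$.

A \emph{gate} is a polynomial $\sigma$ with $0\leqslant\sigma\leqslant1$ and $\sigma(0)=1$. Its \emph{slope} is $S(\sigma)=-\sigma'(0)$. If $\deg\sigma\leqslant2^j$, the Markov inequalities for $\sigma-\frac12$ give
\begin{equation}\label{markov}
 1-\sigma\leqslant4^jx,\qquad |1-\sigma-S(\sigma)x|\leqslant\tfrac13(4^jx)^2 .
\end{equation}

\section{Modified Chebyshev formula}

The Chebyshev step $v\mapsto(2v-1)^2$ maps gates to gates and multiplies the slope by $4$. Its iterates oscillate between $0$ and $1$ on the whole interval. We want almost the same slope together with very small values away from $0$. To this end we replace the constant $1$ by a mixture of $1$ and an earlier gate.

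Let $\sigma$ be a gate, $m\geqslant6$ and $a=2^{-m/2}$. A polynomial $p$ is \emph{admissible} if
\begin{equation}\label{adm}
 |p-\sigma^2|\leqslant\tfrac14a(1-\sigma).
\end{equation}
A \emph{round} consists of one multiplication producing an admissible $p$ (by default $p=\sigma^2$), followed by the $m-1$ multiplications of the code below.
\begin{tabbing}
0000\=122\=5678\=5678\=\kill
\>\textit{1.}\> Round$(\sigma,p,m)$\{\\
\>\textit{2.}\>\> $v_1=(1-3a)(4p-4\sigma+1)+a+2a\sigma$;\\
\>\textit{3.}\>\> \textbf{for} $l=1,\ldots,m-1$\\
\>\textit{4.}\>\>\> $\theta_l=(1-a)^{2^{l-1}}$;\quad $b_l=\theta_l+(1-\theta_l)\sigma$;\\
\>\textit{5.}\>\>\> $v_{l+1}=(2v_l-b_l)^2$;\\
\>\textit{6.}\>\> \textbf{return} $v_m$; \}
\end{tabbing}

\begin{lemma}\label{round}
Let $\omega=\exp(-2^{m/2-2})$. The result $\sigma^+$ of a round is a gate, and
\[
 \sigma^+\leqslant\omega+(1-\omega)\sigma^2,\qquad S(\sigma^+)\geqslant(1-4a)4^mS(\sigma).
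\]
\end{lemma}

\begin{proof}
By \eqref{adm}, $v_1=(1-3a)(2\sigma-1)^2+a+2a\sigma+e$ with $|e|\leqslant a(1-\sigma)$. Hence $0\leqslant v_1\leqslant1-a+a\sigma=b_1$. If $0\leqslant v_l\leqslant b_l$, then
\[
 0\leqslant v_{l+1}\leqslant b_l^2\leqslant\theta_l^2+(1-\theta_l^2)\sigma=b_{l+1}.
\]
All these polynomials equal $1$ at $0$, so they are gates. By convexity, $v_m\leqslant b_{m-1}^2\leqslant\theta_{m-1}+(1-\theta_{m-1})\sigma^2$, and $\theta_{m-1}\leqslant\omega$.

Write $S=S(\sigma)$. Since $|e'(0)|\leqslant aS$, we have $S(v_1)\geqslant4(1-3a)S$. Moreover $S(v_{l+1})=4S(v_l)-2S(b_l)$ and $S(b_l)\leqslant2^{l-1}aS$. Therefore
\[
 4^{-m}S(v_m)\geqslant(1-3a)S-\sum_{l\geqslant1}2^l4^{-l-1}aS\geqslant(1-4a)S.\qedhere
\]
\end{proof}

Now we join rounds into a chain, which we call the \emph{carrier}. Let $s_*$ be a large absolute constant. Start with $\sigma_0=1-x$ and $j_0=0$. As long as $s_i:=n-j_i\geqslant s_*$, apply to $\sigma_i$ a round of length $m_i=\lceil12\log s_i\rceil$, call the result $\sigma_{i+1}$, and put $j_{i+1}=j_i+m_i$. The carrier has at most $n$ multiplications, and $\deg\sigma_i\leqslant2^{j_i}$. Everything in this section holds for any choice of admissible polynomials $p$.

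The parameters of round $i$ satisfy $\frac12s_i^{-6}\leqslant a_i\leqslant s_i^{-6}$ and $\sqrt{\omega_i}\leqslant2^{-s_i^5}$. In particular $\sum4a_i\leqslant\frac12$. Lemma~\ref{round} and \eqref{markov} give
\begin{equation}\label{slope}
 S(\sigma_i)\geqslant\tfrac124^{j_i},\qquad 1-\sigma_i\geqslant\tfrac164^{j_i-\xi}\quad\text{for }\xi\geqslant j_i .
\end{equation}

For $\omega\leqslant1/256$ and $0\leqslant\sigma\leqslant1$ we have $\omega+(1-\omega)\sigma^2\leqslant\max\{\sigma^{3/2},\sqrt\omega\}$. This is clear if $\sigma\leqslant\sqrt\omega$. Otherwise it follows from $1-\sigma^2\leqslant4(1-\sqrt\sigma)$ and $4\omega\leqslant\sigma^{3/2}$. The $\omega_i$ are nondecreasing, so
\begin{equation}\label{decay}
 \sigma_{i'}\leqslant\max\big\{\sigma_i^{(3/2)^{i'-i}},\ \sqrt{\omega_{i'-1}}\big\}\qquad(i'>i).
\end{equation}

For real $j\in[0,n-s_*]$, let $G_j$ be the last $\sigma_i$ with $j_i\leqslant j$. For $j<0$ put $G_j=1$. The next lemma says that $G_j$ is a blurred indicator of the depths beyond $j$.

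\begin{lemma}\label{gates}
Let $s=n-j\geqslant s_*$. Then

{\rm(i)} $0\leqslant1-G_j\leqslant4^{j-\xi}$;

{\rm(ii)} $G_j\leqslant2^{-s^5}$ for $\xi\leqslant j-\log^3s$;

{\rm(iii)} $1-G_j\geqslant s^{-25}\min\{1,4^jx\}$ if $j$ is one of the $j_i$.
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{markov}. Suppose that $\Delta=j-\xi>0$. Let $G_j=\sigma_{i'}$, and let $i$ be the last index with $j_i\leqslant\xi$. Then
\[
 1-\sigma_i\geqslant4^{-m_i}/6,\qquad m_i\leqslant13\log(s+\Delta),\qquad i'-i\geqslant\Delta/m_i-1,
\]
the first by \eqref{slope}. For $\Delta\geqslant\log^3s$, the ratio $\Delta/\log^2(s+\Delta)$ tends to infinity with $s$, uniformly in $\Delta$. Hence $(3/2)^{i'-i}4^{-m_i}/6\geqslant s^5$, and \eqref{decay} gives (ii).

Part (iii) follows from \eqref{slope} if $\Delta\leqslant0$, and from (ii) if $\Delta\geqslant\log^3s$. In the remaining case $s_i\leqslant2s$, and \eqref{decay} gives $1-G_j\geqslant4^{-m_i}/6\geqslant s^{-25}$.
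\end{proof}

\section{A possibility of performing further multiplications at no cost}

The freedom left by \eqref{adm} lets each round carry an extra product. This product is correct where the input gate is small.

\begin{lemma}\label{one}
Consider round $i$, and write $\sigma=\sigma_i$, $s=s_i$. Let $U$ and $V$ be available before this round, and let $\|\sigma U\|,\|\sigma V\|,\|UV\|\leqslant B$, where $B\geqslant1$. Then the first multiplication of the round can yield both an admissible $p$ and a polynomial $Z$ with
\[
 \|Z\|\leqslant2s^{66}B^2,\qquad |Z-UV|\leqslant4s^{66}B^2\,\sigma\,(1+|U|+|V|).
\]
\end{lemma}

\begin{proof}
Put $\beta=s^{-33}/B$, $U_0=U-U(0)\sigma$ and $V_0=V-V(0)\sigma$. We compute
\[
 Z=(U_0+\sigma/\beta)(V_0+\sigma/\beta),\qquad p=\beta^2Z .
\]
Since $|U(0)|,|V(0)|\leqslant B$, we have $\|\sigma U_0\|,\|\sigma V_0\|\leqslant2B$ and $\|U_0V_0\|\leqslant4B^2$. So the polynomial $p-\sigma^2=\beta\sigma(U_0+V_0)+\beta^2U_0V_0$ has norm at most $8\beta B$. It vanishes at $0$ and has degree at most $2^{j_i+1}$. The Markov inequality and Lemma~\ref{gates}(iii) give
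\[
 |p-\sigma^2|\leqslant64s^{-33}\min\{1,4^{j_i}x\}\leqslant64s^{-8}(1-\sigma).
\]
Thus $p$ is admissible and $\|p\|\leqslant2$. Finally, $Z=(U+c\sigma)(V+c'\sigma)$ with $|c|,|c'|\leqslant2/\beta$, which gives the second estimate.
\end{proof}

Two difficulties arise when we repeat this. Near $0$ the polynomial $Z$ takes large and meaningless values, which further products would amplify. Also, the late rounds are short, so their errors are not small compared with powers of $X$. We remove the large values after every product, and we cancel the errors by subtracting the value at $x=1$.

Let $d_*\geqslant16s_*$ be a large absolute constant, and let $n\geqslant d_*$. The \emph{levels} are those of the numbers $d=n,n/2,n/4,\ldots$ which are at least $d_*$. For a level $d$ put
\[
 W=\lceil\log^3(2d)\rceil,\qquad J=n-d/4 .
\]
By Lemma~\ref{gates}(ii),
\begin{equation}\label{small}
 G_j\leqslant2^{-d^4}\qquad\text{if } n-2d\leqslant j\leqslant n-d/16\text{ and }\xi\leqslant j-W .
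\end{equation}

An \emph{input} of level $d$ is a linear combination $\alpha$ of $1$ and the gates $G_j$ with $n-2d\leqslant j\leqslant J$. We require that the absolute values of its coefficients sum to at most $2^{5d}$, and that $|\alpha|\leqslant2$ for $\xi\geqslant J$. A \emph{side program} of level $d$ is a sequence of at most $\sqrt d$ products $z_i=U_iV_i$ with $\|z_i\|\leqslant1$. Each factor must have the form $\alpha$ or $\alpha+cz_l$, where $\alpha$ is an input, $l<i$ and $|c|\leqslant1$. We call $z_i$ an \emph{output} if $4d>n$ or $|z_i(1)|\leqslant2^{-d^3}$.

\begin{proposition}\label{side}
For each level $d$ choose a side program, after the gates $G_j$ with $j\leqslant J$ are known. The carrier can be run so that, for every output $z$ of level $d$, a polynomial $\hat z$ is available with
\begin{align}
 &\|\hat z\|\leqslant2^{W+1},\label{s1}\\
 &|\hat z-z|\leqslant2^{-d^2}\quad\text{for }\rho\geqslant d/7,\label{s2}\\
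 &|\hat z|\leqslant2^{-\rho^2}\quad\text{for }\rho\geqslant4d.\label{s3}
\end{align}
\end{proposition}

\begin{proof}
We assign to level $d$ the rounds with $n-d/8\leqslant j_i<n-d/16$. There are more than $2\sqrt d$ of them, and different levels get different rounds. Rounds which are not used keep $p=\sigma^2$.

Put $\xi_i=n-d/8-(4i+1)W$. Then $\xi_i\geqslant n-d/7>J$ for $i\leqslant\sqrt d$. In every assigned round, the input gate satisfies $\sigma\leqslant2^{-d^4}$ for $\xi\leqslant\xi_0$. Using two rounds per product, we construct polynomials $\tilde z_i$ with
\begin{equation}\label{ind}
 \|\tilde z_i\|\leqslant2^W,\qquad|\tilde z_i-z_i|\leqslant2^{8di-d^4}\quad\text{for }\xi\leqslant\xi_i .
\end{equation}

Let $\tilde U,\tilde V$ be $U_i,V_i$ with each $z_l$ replaced by $\tilde z_l$. Their norms are at most $2^{6d}$. For $\xi\leqslant\xi_{i-1}$, the induction hypothesis gives $|\tilde U\tilde V|\leqslant2$, and also $|\sigma\tilde U|,|\sigma\tilde V|\leqslant1$. For $\xi\geqslant\xi_{i-1}$ we have $|\tilde U|,|\tilde V|\leqslant2^{W+1}$. So Lemma~\ref{one} applies with $B=2^{2W+2}$. It gives $Z$ with $\|Z\|\leqslant2^{5W}$ and
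\[
 |Z-z_i|\leqslant2^{7d}\,2^{8d(i-1)-d^4}\quad\text{for }\xi\leqslant\xi_{i-1}.
\]
In the next round we take
\[
 U=2^{-5W}Z,\qquad V=2^{5W}(1-G_{\xi_{i-1}-3W}).
\]
For $\xi\geqslant\xi_{i-1}$ both are at most $1$ in absolute value, by Lemma~\ref{gates}(i). For $\xi\leqslant\xi_{i-1}$ we have $|UV|\leqslant2$ and $|\sigma U|,|\sigma V|\leqslant1$. So Lemma~\ref{one} now applies with $B=2$, and we call its result $\tilde z_i$. Then $\|\tilde z_i\|\leqslant8d^{66}\leqslant2^W$. By \eqref{small}, the gate in $V$ is at most $2^{-d^4}$ for $\xi\leqslant\xi_i$, and \eqref{ind} follows.

For an output $z$, put $\hat z=\tilde z$ if $4d>n$, and $\hat z=\tilde z-\tilde z(1)$ otherwise. The subtracted constant is at most $2\cdot2^{-d^3}$ in absolute value, so \eqref{s1} and \eqref{s2} hold.

To prove \eqref{s3}, fix $x$ with $\rho\geqslant4d$. Since $\rho\leqslant n$, we have $4d\leqslant n$. Let $d'$ be the largest level not exceeding $\rho/4$, so that $d'>\rho/8$ and $d'\geqslant d$. Consider the part of the carrier which begins with the first round assigned to $d'$. It depends on the earlier part only through gates $G_j$ with $n-2d'\leqslant j\leqslant n-d'/16$. By Lemma~\ref{gates}(ii), these gates lie in $[0,2^{-(\rho/128)^5}]$ both at $x$ and at $1$.

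This part has at most $\rho$ multiplications. The norms of their factors, and the sums of the absolute values of their coefficients, are at most $2^{C\rho}$. So each multiplication increases the largest difference between the values at $x$ and at $1$ by a factor of at most $2^{C\rho}$. Hence
\[
 |\tilde z(x)-\tilde z(1)|\leqslant2^{C\rho^2-(\rho/128)^5}\leqslant2^{-\rho^2}.\qedhere
\]
\end{proof}

\section{Algorithm \textit{Far}}

The algorithm \textit{Far} is the carrier with the side programs described in this section. It approximates both $1/x$ and $f$, with an accuracy that improves as $x/X$ grows.

\begin{proposition}\label{far}
With at most $n$ multiplications, \textit{Far} computes polynomials $y_0$ and $q$ such that
\begin{align}
 &|1-xy_0|\leqslant Cu^{1/40},\label{f1}\\
 &\|q\|\leqslant Cf(X)X^{-A},\label{f2}\\
 &|x^Aq/f-1|\leqslant C_L/\log^2\rho\quad\text{for }\rho\geqslant8d_*.\label{f3}
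\end{align}
\end{proposition}

\begin{proof}
Level $d$ is responsible for the depths between $n-d$ and $n-d/2$. Its side program has three parts and $O(W^3)\leqslant\sqrt d$ products.

\medskip\noindent\emph{Reduction of the argument.}
Let $\tilde x=(1-\sigma)/S(\sigma)$, where $\sigma=G_{\max\{0,n-2d\}}$. If $2d\geqslant n$, then $\tilde x=x$. In all cases \eqref{markov} and \eqref{slope} give
\begin{equation}\label{xt}
 0\leqslant\tilde x\leqslant2x,\qquad4^J\tilde x\leqslant4^{2d},\qquad|\tilde x/x-1|\leqslant4^{n-2d-\xi},
\end{equation}
and $4^J\tilde x$ is an input. Let $c$ run over the integers with $n-d-5W\leqslant cW\leqslant J$. For each residue $b$ modulo $8$ put
\[
 Y_b=\sum_{c\equiv b}4^{(c-2)W}G_{cW},\qquad Y=\sum_bY_b .
\]
The terms with $(c-1)W<\xi$ contribute at most $4^{1-W}$ to $\tilde xY$. By \eqref{small}, the others contribute at most $4^{2d}2^{-d^4}$. Hence $0\leqslant\tilde xY_b\leqslant\tilde xY\leqslant1$. We compute these nine products from the inputs $4^J\tilde x$, $4^{-J}Y_b$ and $4^{-J}Y$. For $c\equiv b$ we have
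\begin{equation}\label{local}
 \tilde xY_b=4^{(c-2)W-\xi}\big(1+O(4^{-W})\big)\quad\text{if }(c+1)W\leqslant\xi\leqslant(c+7)W .
\end{equation}
Indeed, $G_{cW}\geqslant1-4^{-W}$ there. The earlier terms of $Y_b$ have much smaller coefficients, and the later ones are negligible by \eqref{small}.

\medskip\noindent\emph{The reciprocal.}
Put $e_0=1-\tilde xY$, $w_0=4^{-J}Y$ and $I=11W$. Compute
\[
 e_{i+1}=e_i^2,\qquad w_{i+1}=w_i\,(1+e_i)/2\qquad(0\leqslant i<I).
\]
All these polynomials lie in $[0,1]$, and $2^I4^J\tilde xw_I=1-e_I$. Let
\[
 \Gamma_d=G_{n-d}-G_{n-d/2},\qquad z=w_I\Gamma_d,\qquad H_d=2^I4^J\hat z .
\]
Here $z$ is an output by \eqref{small}. We claim that
\begin{equation}\label{Hd}
 |xH_d-\Gamma_d|\leqslant C4^{-d/10}\quad\text{for }\rho<4d .
\end{equation}
There are three cases.
\begin{itemize}
\item Let $d+W\leqslant\rho<4d$. Then $|z|\leqslant|\Gamma_d|\leqslant2^{-d^4}$ and $4^Jx\leqslant4^{4d}$, so \eqref{s2} gives the claim.
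\item Let $d/7\leqslant\rho\leqslant d+W$. By \eqref{s2} and \eqref{xt}, $xH_d=(1-e_I)\Gamma_d+O(4^{W-d})$. If $\xi\leqslant J$, then \eqref{local} gives $e_0\leqslant1-4^{-5W}$, so $e_I\leqslant\exp(-2^W)\leqslant4^{-d}$. If $\xi\geqslant J$, then $|\Gamma_d|\leqslant4^{-d/4}$ by Lemma~\ref{gates}(i).
\item Let $\rho\leqslant d/7$. Again $|\Gamma_d|\leqslant4^{-d/4}$, and \eqref{s1} gives $|xH_d|\leqslant2^{12W+1}4^{-3d/28}$.
\end{itemize}

Put $y_0=1+\sum_dH_d$. For a given $x$, let $d_1$ be the least level greater than $\rho/4$. Since $G_0=1-x$, the sum $x+\sum_{d\geqslant d_1}\Gamma_d$ equals $1-G_{n-d_1/2}$. By \eqref{Hd} and \eqref{s3},
\[
 |1-xy_0|\leqslant G_{n-d_1/2}+C4^{-d_1/10}+\sum_{d\leqslant\rho/4}4^{2\rho}2^{-\rho^2}.
\]
The right side is always bounded. If $\rho\geqslant8d_*$, then $d_1\leqslant\rho/2$, so the first term is at most $2^{-(\rho/8)^5}$. The right side is then at most $C4^{-\rho/40}$. This proves \eqref{f1}.

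\medskip\noindent\emph{The function $f$.}
Let $\Phi(\xi)=f(x)x^{-A}$. By \eqref{cond}, the derivative of $\log_4\Phi$ lies between $1$ and $3L+2$. We approximate this increasing function by a staircase.

Let $\mu_i\geqslant0$ be the integral of $\Phi'$ over $[i/W,(i+1)/W]\cap[n-d,n-d/2]$. For each $i$ with $\mu_i>0$ put $c=\lfloor i/W^2\rfloor-3$, so that $(c+3)W\leqslant i/W<(c+4)W$. Let $b\equiv c$ and consider
\[
 \tau=4^{(c-2)W-i/W}-\tilde xY_b\in[-1,1].
\]
Suppose that $\xi$ is in the range of \eqref{local} and $|\xi-i/W|\geqslant1/W$. Then $\tau$ has the sign of $\xi-i/W$, and $|\tau|\geqslant4^{-7W}$.

The Newton-Raphson step $\tau\mapsto\tau(3-\tau^2)/2$ preserves $[-1,1]$ and the sign. It multiplies $|\tau|$ by at least $11/8$ while $|\tau|\leqslant\frac12$, and it replaces $\frac32(1-|\tau|)$ by at most its square. So $O(W)$ steps give a polynomial $\tau_i$ which is within $2^{-d^2}$ of the sign. Put $\psi_i=G_{(c+2)W}\,(1+\tau_i)/2$. By Lemma~\ref{gates}(i) and \eqref{small}, we have $0\leqslant\psi_i\leqslant1$ and
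\[
 \psi_i\leqslant2^{-d^2}\ \text{ for }\xi\leqslant\tfrac{i-1}W,\qquad
 \psi_i\geqslant1-2\cdot4^{-W}\ \text{ for }\tfrac{i+1}W\leqslant\xi\leqslant\tfrac iW+3W .
\]

The polynomial $\tau_i$ depends only on $i$ modulo $8W^2$. Collecting terms, we write $F_d=\sum_i\mu_i\psi_i$ as $\Phi(n-d/2)$ times a sum of at most $8W^2$ products. Each of them multiplies some $(1+\tau_i)/2$ by a nonnegative combination of gates with total weight at most $1$. They are outputs by \eqref{small}. Let $\hat F_d$ be obtained from $F_d$ by replacing each output $z$ by $\hat z$, and put
\[
 q=\Phi(0)+\sum_d\hat F_d .
\]
Estimate \eqref{f2} follows from \eqref{s1} and $\Phi(n-d/2)\leqslant4^{-d/2}\Phi(n)$.

Let $\Psi_d$ be the integral of $\Phi'$ over $[0,\xi]\cap[n-d,n-d/2]$. For $\rho\geqslant d_*$ we have $\Phi(\xi)=\Phi(0)+\sum_d\Psi_d$. Suppose first that $\rho<4d$. The contributions of the indices $i$ to $|F_d-\Psi_d|/\Phi(\xi)$ are as follows:
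\begin{itemize}
\item those with $i/W<\xi-3W$ give at most $4^{1-3W}$;
\item those with $\xi-3W\leqslant i/W\leqslant\xi-1/W$ give at most $2\cdot4^{-W}$;
\item those with $|i/W-\xi|<1/W$ give at most $C_L/W$;
\item the others give at most $2^{-d^2}4^{4d(3L+2)}$.
\end{itemize}
Further, $|\hat F_d-F_d|/\Phi(\xi)$ is at most $8W^22^{-d^2}4^{4d(3L+2)}$ if $\rho\geqslant d/7$, by \eqref{s2}. Otherwise it is at most $8W^22^{W+2}4^{-d/3}$, by \eqref{s1}. Hence $|\hat F_d-\Psi_d|\leqslant C_L\Phi(\xi)/W$. The sum of $1/W$ over the levels $d>\rho/4$ is $O(1/\log^2\rho)$.

For the levels $d\leqslant\rho/4$ we have $\Psi_d=0$. By \eqref{s3}, together they contribute at most $C_L2^{-\rho}\Phi(\xi)$. This proves \eqref{f3}.
\end{proof}

\section{Algorithm \textit{Near}}

It remains to correct the result where $x$ is not much larger than $X$. We show that, after \textit{Far}, an arbitrary polynomial in $u$ can be approximated at the cost of the logarithm of its degree.

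\begin{proposition}\label{near}
Let $N\geqslant4A$ be a sufficiently large power of two, and let $n\geqslant n_0(N)$. For every polynomial $P_1$ of degree at most $N/4$, a further $\log N+C$ multiplications give a polynomial $y_2$ with
\[
 |y_2-u^AP_1(u)|\leqslant CN^{-1/3}u^A|P_1(u)|+C_N\|P_1\|X^A .
\]
\end{proposition}

\begin{proof}
The result will have the form $t^N\hat Q$, where $t$ is close to $u$ and $\hat Q$ costs nothing.

\medskip\noindent\emph{The weight $t$.}
By \eqref{f1}, the polynomial $xy_0$ is bounded. Together with the Markov inequality this gives $X|y_0|\leqslant Cu$. Put
\[
 e=1-xy_0,\qquad y_1=xy_0^2+e^{80}/X,\qquad z=(x+X)y_1 .
\]
Then $z=(1-e)^2+Xxy_0^2+e^{80}/u$. Therefore $|z-1|\leqslant Cu^{1/40}$, and $2^{-80}\leqslant z\leqslant C_1$ for an absolute constant $C_1$. For an integer $l\geqslant1$ put
\[
 r=(1-z)^{160}(1-z/C_1)^l,\qquad t=Xy_1\,\frac{1-r}{z}=u(1-r).
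\]
The quotient $(1-r)/z$ is a polynomial in $z$, so $t$ costs $O(l)$ multiplications.

The polynomial $R=r/u^4$ has degree at most $Cl2^n$ and norm at most $C(1-2^{-80}/C_1)^l$. Regard $r$ as a function of $u\in[X/(1+X),1]$. With primes denoting derivatives in $x$,
\[
 \frac{dr}{du}=4u^3R-u^2XR',\qquad\frac{d^2r}{du^2}=12u^2R-6uXR'+X^2R'' .
\]
By the Markov inequalities, $r$ and these two derivatives are bounded by $Cl^4\|R\|$. So an absolute choice of $l$ makes the $C^2$ norm of $\phi(u)=-\ln(1-r)$ as small as we wish.

\medskip\noindent\emph{Correction of the weight.}
Jackson's theorem approximates $\phi$ within $C\max|\phi''|/\nu^2$ by a polynomial of degree $\nu\geqslant1$. Take $I$ with $N^{2/3}\leqslant2^I<2N^{2/3}$. For a suitable absolute $l$ we can therefore write
\[
 \phi=\sum_{i=0}^I\phi_i+O(4^{-I}),\qquad\deg\phi_i\leqslant2^i,\qquad|\phi_i|\leqslant4^{-i}/100 .
\]
The Taylor polynomial of degree $\nu$ approximates $\exp$ on $[-\nu/10,\nu/10]$ with relative error at most $2^{-\nu}$. We apply this to each $\exp(N\phi_i)$, with $\nu_i=\lceil N4^{-i}/10+\log N\rceil$, and multiply the results. This gives a polynomial $\Pi(u)$ with
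\begin{equation}\label{Pi}
 (1-r)^N\Pi(u)=1+O(N^{-1/3}).
\end{equation}
Its degree is at most $\sum2^i\nu_i\leqslant N/5+O(N^{2/3}\log N)\leqslant N/2$. Since $1/u=1+x/X$, the expression
\[
 Q=u^{A-N}P_1(u)\Pi(u)=\sum_{i=0}^{N-A}c_i\,(x/X)^i
\]
is a polynomial in $x$. By \eqref{Pi}, $|\Pi|\leqslant C_N$ on $[\frac12,1]$, and so $|c_i|\leqslant C_N\|P_1\|$. Also by \eqref{Pi}, $t^NQ=u^AP_1(u)\,(1+O(N^{-1/3}))$.

\medskip\noindent\emph{Free powers of $x$.}
The first round of the carrier has $p=\sigma_0^2$. As $n\to\infty$, its length tends to infinity. For each fixed $i$, the polynomial $2v_i-1$ of this round tends to $T_{2^i}(1-2x)$, where $T_\nu$ is the Chebyshev polynomial.

The coefficient of $x^i$ in $T_\nu(1-2x)$ is $\frac{(-4)^i}{(2i)!}\prod_{0\leqslant j<i}(\nu^2-j^2)$, which has exact degree $i$ in $\nu^2$. By the Vandermonde determinant, the $N+1$ polynomials with $\nu=0,1,2,4,\ldots,2^{N-1}$ form a basis modulo $x^{N+1}$. By continuity, for $n\geqslant n_0(N)$ there are available polynomials $\pi_i$ with
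\[
 |\pi_i-x^i|\leqslant C_Nx^{N+1}\qquad(0\leqslant i\leqslant N).
\]

Put $\hat Q=\sum c_iX^{-i}\pi_i$ and $y_2=t^N\hat Q$. Given $t$, this takes $\log N$ squarings and one more product. Since $|t|\leqslant2u$ and $xu\leqslant X$, we have $|t^N(\hat Q-Q)|\leqslant C_N\|P_1\|X^A$.
\end{proof}

\section{The error of the complete algorithm}\label{final}

We now prove Theorem~\ref{main}. Let $D=2^k$, so that $D^2\delta\geqslant1$. Let $P$ be a polynomial of degree at most $D$ with relative error $E=E_D(f)\leqslant1$. We will choose a large number $\Lambda$, then a large power of two $M$, and finally $k_0$, all depending only on $L$ and $\eta$. Put
\[
 N=8M,\qquad n=k-\log M,\qquad\text{so that }X=M^2/D^2 .
\]
The complete algorithm is the following, with $P_1$ still to be specified.
\begin{tabbing}
0000\=122\=\kill
\>\textit{1.}\> compute $y_0$ and $q$ by \textit{Far};\\
\>\textit{2.}\> $g=x^Aq$;\\
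\>\textit{3.}\> compute $y_2\approx u^AP_1(u)$ by \textit{Near};\\
\>\textit{4.}\> \textbf{return} $y=g+y_2$.
\end{tabbing}
It uses at most $n+(\log A+1)+(\log N+C)\leqslant k+\log L+C_0$ multiplications. From \eqref{f2}, the Markov inequality for $q$, and $A\geqslant L+1$, we get
\begin{equation}\label{g}
 |g|\leqslant C\frac xX f\ \text{ on }[0,X],\qquad|g|+X|g'|\leqslant C_{L,\Lambda}f\ \text{ on }[0,2\Lambda X].
\end{equation}

\medskip\noindent\emph{Smoothing.}
We use a kernel of de la Vall\'ee Poussin type. Fix a real even Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Introduce a real variable $\varphi$ by
\[
 x=X\tan^2(\varphi/2M),\qquad u=\cos^2(\varphi/2M).
\]
If $h(\varphi)$ is continuous, even and $2\pi M$-periodic, then $K*h$ is a polynomial in $u$ of degree at most $2M=N/4$. Put
\[
 w(\varphi)=f(\min\{x,X\}),\quad\tilde w(\varphi)=f(\sin^2(\varphi/2D)),\quad\tilde P(\varphi)=P(\sin^2(\varphi/2D)).
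\]
The frequencies of $\tilde P$ lie in $[-1,1]$, so $K*\tilde P=\tilde P$. Also $|\tilde P-\tilde w|\leqslant E\tilde w$, and $u^Aw\leqslant f(x)$ for $x\leqslant1$.

The functions $\sqrt{\min\{x,X\}+\delta}$ and $\sqrt{\sin^2(\varphi/2D)+\delta}$ are at least $1/D$, and they have Lipschitz constant at most $1/D$ in $\varphi$. By \eqref{cond},
\begin{equation}\label{mod}
 w(\varphi+\varphi')\leqslant(1+|\varphi'|)^{2L}w(\varphi),
\end{equation}
and the same holds for $\tilde w$. Since $\int K=1$, for either weight and any Lipschitz function $h$ we obtain
\begin{equation}\label{ker}
 |h'|\leqslant\gamma w\quad\Longrightarrow\quad|K*h-h|\leqslant C_L\gamma w .
\end{equation}
For $|\varphi|\leqslant2\Lambda$, the arguments of $f$ in $w$ and $\tilde w$ have ratio $1+O(\Lambda^2/M^2)$. So on this range
\begin{equation}\label{close}
 |\tilde w/w-1|+|u^A-1|+|g|/f\leqslant C_L\Lambda^2/M^2 .
\end{equation}

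\medskip\noindent\emph{The choice of $P_1$.}
Let $\chi(\varphi)$ equal $1$ for $|\varphi|\leqslant\Lambda$ and $0$ for $|\varphi|\geqslant2\Lambda$. Let $\zeta(x)$ equal $1$ for $x\leqslant\Lambda X$ and $0$ for $x\geqslant2\Lambda X$. Both are linear in between. On $[-\pi M,\pi M]$ define
\[
 h_1=\chi\tilde P,\qquad h_2=(1-\chi)\,\zeta\,u^{-A}(f-g),\qquad h=h_1+h_2 ,
\]
and extend these functions periodically. We take $P_1(u)=K*h$.

First we check that $u^Ah$ would be a good correction. For $|\varphi|\leqslant\pi M$ and $x\leqslant1$,
\[
 g+u^Ah-f=\chi\,(u^A\tilde P-f+g)+(1-\chi)(1-\zeta)(g-f).
\]
By \eqref{close} and \eqref{f3}, it follows that
\begin{equation}\label{e1}
 |g+u^Ah-f|\leqslant\Big(E+\frac{C_L\Lambda^2}{M^2}+\frac{C_L}{(\log\log\Lambda)^2}\Big)f .
\end{equation}

Next we estimate the effect of smoothing on $h_1$. Before the periodic extension, $K*\tilde P=\tilde P$ gives
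\[
 \big(K*(\chi\tilde P)-\chi\tilde P\big)(\varphi)=\int K(\varphi')\big(\chi(\varphi-\varphi')-\chi(\varphi)\big)\tilde P(\varphi-\varphi')\,d\varphi' .
\]
The difference of the values of $\chi$ is at most $|\varphi'|/\Lambda$. If $|\varphi|\leqslant2\Lambda$, we use $|\tilde P|\leqslant2\tilde w$, then \eqref{mod} for $\tilde w$, and then \eqref{close}. Otherwise we use $|\tilde P|\leqslant4w$ on the support of $\chi$, and \eqref{mod}. In both cases the integral is at most $C_Lw/\Lambda$ in absolute value. The periodic copies of $\chi\tilde P$ are supported at distance at least $M$ from $[-\pi M,\pi M]$, so they add at most $C_Lw/M$.

For $h_2$ we use \eqref{ker}. When $h_2$ is differentiated in $\varphi$, the factor $\chi'$ contributes at most $C_Lw/\Lambda$. So does the derivative of $f$ on $\Lambda\leqslant|\varphi|\leqslant\pi M/2$, where $|dx/d\varphi|\leqslant\pi x/|\varphi|$. All other terms are at most $C_{L,\Lambda}w/M$. This follows from \eqref{cond} and \eqref{g}, because $|dx/d\varphi|\leqslant C_\Lambda X/M$ on the support of $\zeta$. Altogether,
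\begin{equation}\label{e2}
 u^A|P_1(u)-h|\leqslant(C_L/\Lambda+C_{L,\Lambda}/M)\,f .
\end{equation}

Finally, $|h|\leqslant C_{L,\Lambda}w$, so $|P_1(u)|\leqslant C_{L,\Lambda}w$. As $X/\delta\leqslant M^2$, condition \eqref{cond} gives $\max w\leqslant C_{L,M}X^{-L}\min f$. Proposition~\ref{near} therefore yields
\begin{equation}\label{e3}
 |y_2-u^AP_1(u)|\leqslant(C_{L,\Lambda}M^{-1/3}+C_{L,\Lambda,M}X)\,f .
\end{equation}
We add \eqref{e1}, \eqref{e2} and \eqref{e3}. Taking first $\Lambda$, then $M$, and then $k_0$ large enough, we obtain $|y-f|\leqslant(E+\eta)f$. This proves Theorem~\ref{main}.\qed

\section{The inverse square root and other examples}

To prove Corollary~\ref{cor}, only standard estimates of degrees are now needed.

Let $f$ be as in part (a), so that $f\in\mathcal F_1(\kappa)$. Put $\ell(\lambda)=(\kappa+1-2\lambda)/(\kappa-1)$. For $\tau\geqslant0$, the polynomial
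\[
 \frac{1-T_{D+1}(\ell(\lambda))/T_{D+1}(\ell(-\tau))}{\lambda+\tau}
\]
of degree $D$ approximates $1/(\lambda+\tau)$ with relative error at most $1/T_{D+1}(\ell(0))\leqslant2\exp(-2D/\sqrt\kappa)$. Integrating with respect to $\mu$, we get the same bound for $E_D(f)$. Theorem~\ref{main}, with $\eta=\varepsilon/2$ and $k=\lceil\log(\sqrt\kappa\ln(4/\varepsilon))\rceil$, gives the upper bound in (a).

Conversely, let $y$ approximate $1/\sqrt\lambda$ with relative error $\varepsilon$, and let $\nu=2\deg y+1$. The polynomial $1-\lambda y^2$ equals $1$ at $0$ and is bounded by $3\varepsilon$ on $[1,\kappa]$. By Chebyshev's inequality, $1\leqslant3\varepsilon T_\nu(\ell(0))\leqslant3\varepsilon\exp(3\nu/\sqrt\kappa)$ for $\kappa\geqslant2$. The degree bound completes the proof of (a).

For part (b), take any integer $D\geqslant\sqrt\kappa$. The function $\tilde w$ of section~\ref{final} satisfies $|\tilde w'|\leqslant L\sqrt\kappa\,\tilde w/D$, and $K*\tilde w$ is a polynomial of degree at most $2D$ in $\sin^2(\varphi/2D)$. By \eqref{ker}, $E_{2D}(f)\leqslant C_L\sqrt\kappa/D$. Theorem~\ref{main} gives the upper bound.

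For the lower bound take $f=1+3\varepsilon\sin(\min\{\lambda,3\}/(20\varepsilon))$, which belongs to $\mathcal F_1(\kappa)$. An approximation $y$ with relative error $\varepsilon$ satisfies $|y-1|\leqslant5\varepsilon$. It changes by at least $3\varepsilon$ over some subinterval of $[2,3]$ of length $20\pi\varepsilon$. Bernstein's inequality gives $|y'|\leqslant5\varepsilon\deg y/\sqrt{\kappa-3}$ on $[2,3]$. Hence $\deg y\geqslant\sqrt{\kappa-3}/(105\varepsilon)$, and (b) follows.\qed

\medskip
Part (a) covers $\lambda^{-\alpha}$ for every real $\alpha\in(0,1]$, including irrational exponents, for which there is no polynomial Newton-Raphson formula. It also covers $\ln\lambda/(\lambda-1)$, so the logarithm takes one more multiplication.

All the programs apply to a Hermitian matrix $\mathbf B$ with spectrum in $[1,\kappa]$. Each multiplication becomes one matrix product, and the result lies between $(1-\varepsilon)f(\mathbf B)$ and $(1+\varepsilon)f(\mathbf B)$ in the semidefinite order.

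\section{Conclusions}

We have shown that, for functions with a bounded condition number and for large degrees $2^k\geqslant\sqrt\kappa$, programs with $k+O(1)$ multiplications are as accurate as arbitrary polynomials of degree $2^k$, up to any fixed tolerance. As in \cite{WMC}, the gain comes from changing the constants inside multiplications which have to be performed anyway. Here these changes are enough to hold the whole description of the function. The result also measures the value of the magic constant. For the inverse square root at a small fixed error, it replaces $\frac12\log_2\kappa+O(1)$ multiplications.

The theorem is asymptotic. The constants $C_0$ and $k_0$ given by our proof are very large, and round-off errors are not considered, so the algorithms are not proposed for practical use. The theorem also does not cover a fixed interval with $\varepsilon\to0$. In that case the cost of the inverse square root lies between $\log_2\log_2(1/\varepsilon)-O(1)$ and a constant multiple of $\log_2\log_2(1/\varepsilon)$, and we do not know the best multiple.

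\begin{thebibliography}{99}
\bibitem{WMC} C.~J.~Walczyk, L.~V.~Moroz, J.~L.~Cie\'sli\'nski, Improving the accuracy of the fast inverse square root algorithm, arXiv preprint (2018).
\bibitem{Day} M.~Day, Generalising the fast reciprocal square root algorithm, arXiv:2307.15600.
\bibitem{PS} M.~S.~Paterson, L.~J.~Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, \emph{SIAM J. Comput.} 2 (1973) 60--66.
\bibitem{JL} E.~Jarlebring, G.~Lorentzon, The polynomial set associated with a fixed number of matrix-matrix multiplications, preprint (2025).
\bibitem{PanS} V.~Pan, R.~Schreiber, An improved Newton iteration for the generalized inverse of a matrix, with applications, \emph{SIAM J. Sci. Stat. Comput.} 12 (1991) 1109--1130.
\bibitem{CC} J.~Chen, E.~Chow, A stable scaling of Newton-Schulz for improving the sign function computation of a Hermitian matrix, preprint (2014).
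\bibitem{APMG} N.~Amsel, D.~Persson, C.~Musco, R.~M.~Gower, The Polar Express: optimal matrix sign methods and their application to the Muon algorithm, arXiv:2505.16932.
\bibitem{Sao} P.~Sao, Fast evaluation of truncated Neumann series by low-product radix kernels, arXiv:2602.11843.
\bibitem{DS} Z.~Du, W.~Su, Polar Switch: fast Muon orthogonalization with polynomial circuits, arXiv:2610.26742.
\bibitem{Simons} N.~Amsel et al., Linear systems and eigenvalue problems: open questions from a Simons workshop, arXiv:2602.05394.
\bibitem{BCRL} D.~Bini, M.~Capovani, F.~Romani, G.~Lotti, $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication, \emph{Inform. Process. Lett.} 8 (1979) 234--235.
\bibitem{Totik} V.~Totik, \emph{Weighted Approximation with Varying Weight}, Lecture Notes in Math. 1569, Springer, 1994.
\bibitem{DL} R.~A.~DeVore, G.~G.~Lorentz, \emph{Constructive Approximation}, Springer, 1993.
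\end{thebibliography}

\end{document}
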